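# A SHORT PROOF OF QUADRATIC CONVERGENCE OF THE AHO PREDICTOR-CORRECTOR ALGORITHM UNDER STRICT COMPLEMENTARITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lu and Monteiro proved that their modification of the Kojima–Shida–Shindoh predictor-corrector algorithm converges quadratically on monotone semidefinite linear complementarity problems that have a strictly complementary solution, under the usual hypothesis on the size of the starting point. We give a short, self-contained proof under the same assumptions. The blockwise estimates of iterates and directions are replaced by one inequality for the derivative of $XY+YX$ on the affine hull of the solution set.

**Key words.** semidefinite linear complementarity problem, interior-point algorithm, Alizadeh–Haeberly–Overton direction, strict complementarity, quadratic convergence

**AMS subject classifications.** 90C22, 90C33, 90C51, 65K05

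## 1. Introduction.

Write $\mathcal S$ for the space of real symmetric matrices of order $n$, with inner product $X\bullet Y=\operatorname{tr}(XY)$ and semidefinite order $\succeq$. Consider an affine subspace $\mathcal F\subset\mathcal S\times\mathcal S$ of dimension $n(n+1)/2$ whose direction space $\mathcal F_0$ is monotone:

$$U\bullet V\ge0\quad\text{for all }(U,V)\in\mathcal F_0 .$$

The associated semidefinite linear complementarity problem (SDLCP) asks for a pair satisfying

$$(X,Y)\in\mathcal F,\qquad X\succeq0,\quad Y\succeq0,\qquad X\bullet Y=0. \tag{1.1}$$

Kojima, Shida, and Shindoh [6] designed an infeasible predictor-corrector method for (1.1) based on the Alizadeh–Haeberly–Overton (AHO) direction [1]. Lu and Monteiro [7] found a gap in its local analysis and changed one quantity in the corrector step. They proved that the resulting method converges quadratically under strict complementarity, with no nondegeneracy assumption [7, Theorem 3.6].

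Theirs is the only proof of this theorem that we know. It partitions all matrices into blocks and imports sharp estimates for the blocks of the iterates from [6, Lemmas 5.3 and 5.5]. Three further lemmas estimate the blocks of the corrector, using a bound for Lyapunov equations and Hoffman's lemma. The rest of the argument, including the predictor, is referred back to [6].

This note gives a simpler proof that imports none of these results. We project the iterate onto the affine hull of the solution set and prove one linear inequality at the projection (Lemma 3.2). Applied to the projection error, the inequality gives the required estimate for the iterate. Applied to the corrector, it gives the estimate that is the main subject of [7]. The predictor estimate then follows from a one-line identity.

Several ingredients have precedents. The facts in section 2 are known from [6, 7], and are reproved for completeness. The proof of Lemma 3.1 combines a matrix form of the Güler–Ye argument for strict complementarity of limit points [2] with the diagonalization of the Jacobian used in [1] for nondegenerate problems. The general link between error bounds and the kernel of the Jacobian at a nonisolated solution is studied by Izmailov, Kurennoy, and Solodov [3]. Tseng [10] derives superlinear convergence of path-following methods from error bounds. For semidefinite programs, Jiang [4] uses the local affine structure of the solution set to analyze a first-order method; see also Kang, Jiang, and Yang [5]. Finally, weighted AHO paths are analyzed under strict complementarity by Preiß and Stoer [9] and by Lu and Monteiro [8], who also obtain an error bound near the central path. Our contribution is the short argument of section 3, not the convergence theorem itself.

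Section 2 states the algorithm and checks that it is well defined. Section 3 contains the convergence proof.

**1.1. Notation.** Pairs in $\mathcal S\times\mathcal S$ are written $Z=(X,Y)$, $W=(U,V)$, and $D=(dX,dY)$, and their components inherit any indices. Inequalities between pairs are componentwise. The symbol $\|\cdot\|$ denotes the Frobenius norm of a matrix and the corresponding Euclidean norm of a pair. Set

$$H(M)=\tfrac12(M+M^T),\qquad \Phi(Z)=H(XY),\qquad L_ZW=H(XV+UY).$$

The expression $L_ZW$ is bilinear in $(Z,W)$, and

$$\Phi(Z+W)=\Phi(Z)+L_ZW+\Phi(W),\qquad L_WW=2\Phi(W),\qquad \|L_ZW\|\le\|Z\|\,\|W\|. \tag{1.2}$$

## 2. The predictor-corrector algorithm.

Fix $\gamma\in(0,1)$, $\zeta\ge1/\sqrt n$, $\mu^0>0$, and $\omega^*\ge1$. Put $Z^0=(\sqrt{\mu^0}I,\sqrt{\mu^0}I)$ and $\sigma=1+2\omega^*/(1-\gamma)$. The two assumptions of [7, Theorem 3.6], called there Hypothesis 2.1 and Condition 5.1, are the following.

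**(A1)** Some solution $Z'$ of (1.1) satisfies $Z'\preceq\omega^*Z^0$.

**(A2)** Some solution $Z^*$ of (1.1) satisfies $X^*+Y^*\succ0$.

The method uses the neighborhoods

$$\mathcal N(\beta,\tau)=\{Z\succeq0:\ \Phi(Z)\succeq(1-\beta)\tau I,\ \ X\bullet Y\le n(1+\zeta\beta)\tau\}$$

and the test

$$\theta\,(X^0\bullet Y+X\bullet Y^0)\le\sigma\,X\bullet Y. \tag{2.1}$$

ALGORITHM (Algorithm 2.1′ of [7]).

*Step* 0. Fix $\epsilon\ge0$. Set $\theta^0=1$, $\gamma^0=0$, and $k=0$.

*Step* 1. Stop if $(Z^k,\theta^k)$ violates (2.1).

*Step* 2 (predictor). With $Z=Z^k$, let $D_p^k$ solve

$$L_ZD_p=-\Phi(Z),\qquad Z+D_p\in\mathcal F, \tag{2.2}$$

and set

$$\delta_p^k=\frac{\|dX_p^k\|\,\|dY_p^k\|}{\theta^k\mu^0},\qquad \hat\alpha_p^k=\frac{2}{1+\sqrt{1+4\delta_p^k/(\gamma-\gamma^k)}}.$$

Take any $\alpha_p^k\in[\hat\alpha_p^k,1]$ such that $Z^k+\alpha D_p^k\in\mathcal N(\gamma,(1-\alpha)\theta^k\mu^0)$ for all $\alpha\in[0,\alpha_p^k]$. Put $Z_c^k=Z^k+\alpha_p^kD_p^k$ and $\theta^{k+1}=(1-\alpha_p^k)\theta^k$.

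*Step* 3. Stop if $\theta^{k+1}\le\epsilon$ or if $(Z_c^k,\theta^{k+1})$ violates (2.1).

*Step* 4 (corrector). With $(Z,\theta)=(Z_c^k,\theta^{k+1})$, let $D_c^k$ solve

$$L_ZD_c=\theta\mu^0I-\Phi(Z),\qquad D_c\in\mathcal F_0, \tag{2.3}$$

and set

$$\delta_c^k=\frac{\|dX_c^k\,dY_c^k\|}{\theta^{k+1}\mu^0},\qquad
\check\gamma^{k+1}=\begin{cases}\gamma-\gamma^2/(4\delta_c^k)&\text{if }\gamma\le2\delta_c^k,\\ \delta_c^k&\text{otherwise.}\end{cases}$$

Take any $\alpha_c^k\in[0,1]$ and $\gamma^{k+1}\in[0,\check\gamma^{k+1}]$ such that $Z^{k+1}=Z_c^k+\alpha_c^kD_c^k$ lies in $\mathcal N(\gamma^{k+1},\theta^{k+1}\mu^0)$.

*Step* 5. Increase $k$ by one and return to Step 1.

The statement in [7] also bounds $\gamma^{k+1}$ below by the smallest attainable neighborhood parameter, a condition that holds automatically. The formulas in Steps 2 and 4 give

$$1-\hat\alpha_p^k=\frac{\delta_p^k}{\gamma-\gamma^k}\,(\hat\alpha_p^k)^2,\qquad \gamma-\check\gamma^{k+1}\ge\frac{\gamma^2}{4\delta_c^k+2\gamma}. \tag{2.4}$$

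LEMMA 2.1. *Let $Z\succeq0$ and $\Phi(Z)\succeq\lambda I$ with $\lambda>0$. Then $Z\succ0$ and*

$$\|W\|\le\frac{2\|Z\|}{\lambda}\,\|L_ZW\|\quad\text{for all }W\in\mathcal F_0 .$$

*In particular,* (2.2) *and* (2.3) *have unique solutions.*

*Proof.* Since $v^TXYv>0$ for $v\ne0$, both $X$ and $Y$ are nonsingular. The map $G\mapsto H(XG)$ is therefore positive definite on $\mathcal S$, so $U=H(XG)$ for some $G\in\mathcal S$. Expanding the traces,

$$G\bullet L_ZW=U\bullet V+\tfrac12(GXG)\bullet Y+\tfrac12G^2\bullet\Phi(Z)\ge\tfrac{\lambda}{2}\|G\|^2 .$$

Hence $\|U\|\le\|X\|\,\|G\|\le2\|X\|\,\|L_ZW\|/\lambda$. The bound for $V$ is symmetric. Thus $L_Z:\mathcal F_0\to\mathcal S$ is injective, and it is bijective because the dimensions agree. □

Let $Z'$ be any solution of (1.1). For $\theta\in[0,1]$ define

$$\mathcal Z(\theta)=\mathcal N(\gamma,\theta\mu^0)\cap\big(\theta Z^0+(1-\theta)Z'+\mathcal F_0\big).$$

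This set does not depend on the choice of $Z'$, and $\mathcal Z(0)$ is the solution set. For $Z\in\mathcal Z(\theta)$, monotonicity applied to $Z-\theta Z^0-(1-\theta)Z'$ gives

$$\begin{aligned}&\theta(X^0\bullet Y+X\bullet Y^0)+(1-\theta)(X'\bullet Y+X\bullet Y')\\ &\qquad\le X\bullet Y+\theta^2n\mu^0+\theta(1-\theta)(X^0\bullet Y'+X'\bullet Y^0).\end{aligned} \tag{2.5}$$

LEMMA 2.2. *Under* (A1), *every step of the algorithm can be carried out, with $\gamma^k<\gamma$, $Z^k\in\mathcal Z(\theta^k)$, and $Z_c^k\in\mathcal Z(\theta^{k+1})$. The algorithm stops only if $\theta^{k+1}\le\epsilon$.*

*Proof.* The function $\rho(M)=\max\{-\lambda_{\min}(M),\ \operatorname{tr}M/(\zeta n)\}$ is sublinear on $\mathcal S$, and $\rho(M)\le\|M\|$ because $\zeta\ge1/\sqrt n$. A pair $Z\succeq0$ lies in $\mathcal N(\beta,\tau)$ exactly when $\rho(\Phi(Z)-\tau I)\le\beta\tau$.

We argue by induction on $k$. The directions exist by Lemma 2.1. With $\tau=\theta^k\mu^0$, $\tau'=\theta^{k+1}\mu^0$, and $\alpha\in[0,1]$, (1.2) yields

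$$\begin{aligned}\rho\big(\Phi(Z^k+\alpha D_p^k)-(1-\alpha)\tau I\big)&\le\big[(1-\alpha)\gamma^k+\alpha^2\delta_p^k\big]\tau,\\ \rho\big(\Phi(Z_c^k+\alpha D_c^k)-\tau' I\big)&\le\big[(1-\alpha)\gamma+\alpha^2\delta_c^k\big]\tau'.\end{aligned}$$

By (2.4), the first bracket is at most $(1-\alpha)\gamma$ for $\alpha\le\hat\alpha_p^k$. The second bracket decreases from $\gamma$ until it reaches its minimum over $[0,1]$, which is $\check\gamma^{k+1}<\gamma$. Along these two segments $\Phi\succ0$, except possibly at the end of a full predictor step. So $X$ and $Y$ cannot become singular before the endpoint, and by continuity they stay positive semidefinite. Admissible step lengths therefore exist. For any admissible choice, (2.2) and (2.3) preserve the affine condition in the definition of $\mathcal Z$.

Finally, take $Z'$ from (A1). The right side of (2.5) is then at most $X\bullet Y+2\omega^*n\mu^0\theta\le\sigma X\bullet Y$, so (2.1) always holds. □

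## 3. Quadratic convergence.

Assume (A2) from now on. All $\mathcal O(\cdot)$ bounds are uniform over $\theta\in(0,1]$ and $Z\in\mathcal Z(\theta)$. Take $Z'=Z^*$ in (2.5). The right side is $\mathcal O(\theta)$ and every term on the left is nonnegative, so $\operatorname{tr}X+\operatorname{tr}Y=\mathcal O(1)$. Also $\|\Phi(Z)\|\le\operatorname{tr}\Phi(Z)=X\bullet Y$. Thus

$$Z=\mathcal O(1),\qquad\Phi(Z)=\mathcal O(\theta),\qquad\operatorname{dist}(Z,\mathcal F)=\theta\operatorname{dist}(Z^0,\mathcal F), \tag{3.1}$$

and Lemma 2.1 gives

$$\|W\|\le\mathcal O(1/\theta)\,\|L_ZW\|\quad\text{for all }W\in\mathcal F_0. \tag{3.2}$$

Introduce the subspaces

$$\mathcal E=\{(U,V)\in\mathcal S\times\mathcal S:\ UY^*=0,\ X^*V=0\},\qquad\mathcal T=\mathcal E\cap\mathcal F_0 .$$

Since $X^*Y^*=0$ and $X^*+Y^*\succ0$, we have $Z^*\in\mathcal E$ and $\ker X^*=\operatorname{range}Y^*$. Consequently

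$$UV'=0\quad\text{whenever }(U,V),(U',V')\in\mathcal E. \tag{3.3}$$

For $Z\in\mathcal Z(\theta)$, let $P$ be the orthogonal projection of $Z$ onto the affine space $\mathcal E\cap\mathcal F=Z^*+\mathcal T$, and write

$$Z=P+R,\qquad R\perp\mathcal T.$$

By (3.3), $\Phi(P)=0$ and $L_P$ vanishes on $\mathcal T$. We first show that, in the limit $\theta\to0$, there are no other null directions in $\mathcal F_0$.

LEMMA 3.1. *Suppose that $\theta_\ell\downarrow0$, $Z_\ell\in\mathcal Z(\theta_\ell)$, and $Z_\ell\to\bar Z$. Then $\bar Z\in\mathcal E\cap\mathcal F$, and every $W\in\mathcal F_0$ with $L_{\bar Z}W=0$ belongs to $\mathcal T$.*

*Proof.* Let $Z\in\mathcal Z(\theta)$ with $0<\theta\le1/2$, and put $c=(1-\gamma)\mu^0$. The matrix $XY$ is similar to $X^{1/2}YX^{1/2}$. Each of its eigenvalues therefore has a real unit eigenvector $v$ and equals $v^T\Phi(Z)v\ge c\theta$. Hence $Y\succeq c\theta X^{-1}$. Since $X^*\bullet Y=\mathcal O(\theta)$ by (2.5), we get $\operatorname{tr}(X^{-1/2}X^*X^{-1/2})=\mathcal O(1)$. This and the symmetric argument give a constant $\kappa>0$ with

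$$X^*\preceq\kappa X,\qquad Y^*\preceq\kappa Y. \tag{3.4}$$

By (3.1), $\bar Z$ solves (1.1), so $\bar X\bar Y=0$. By (3.4), $\bar X+\bar Y\succ0$, $\ker\bar X\subset\ker X^*$, and $\ker\bar Y\subset\ker Y^*$. Thus any pair $(U,V)$ with $U\bar Y=\bar XV=0$ lies in $\mathcal E$. In particular, $\bar Z\in\mathcal E$.

Now let $W\in\mathcal F_0$ satisfy $L_{\bar Z}W=0$. In an orthonormal basis in which $\bar X=\operatorname{diag}(x)$ and $\bar Y=\operatorname{diag}(y)$, this equation reads

$$(x_i+x_j)V_{ij}+(y_i+y_j)U_{ij}=0\quad\text{for all }i,j.$$

Multiply by $(U_{ij}+V_{ij})/(x_i+x_j+y_i+y_j)$ and sum, to obtain

$$U\bullet V+\sum_{i,j}\frac{(x_i+x_j)V_{ij}^2+(y_i+y_j)U_{ij}^2}{x_i+x_j+y_i+y_j}=0 .$$

Since $U\bullet V\ge0$, every summand vanishes. Hence $\bar XV=U\bar Y=0$, and $W\in\mathcal E\cap\mathcal F_0=\mathcal T$. □

Because $Z$ is bounded, the first assertion of Lemma 3.1 implies that

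$$R\to0\quad\text{as }\theta\to0,\text{ uniformly over }Z\in\mathcal Z(\theta). \tag{3.5}$$

The second assertion yields the inequality on which the proof rests.

LEMMA 3.2. *There is a constant $C$ such that, for all sufficiently small $\theta>0$, all $Z\in\mathcal Z(\theta)$, and all $W\in\mathcal S\times\mathcal S$,*

$$\operatorname{dist}(W,\mathcal T)\le C\big(\|L_PW\|+\operatorname{dist}(W,\mathcal F_0)\big). \tag{3.6}$$

*Proof.* Both sides are positively homogeneous in $W$, and neither changes when an element of $\mathcal T$ is added to $W$. If the lemma failed, there would therefore be $\theta_\ell\downarrow0$, $Z_\ell\in\mathcal Z(\theta_\ell)$, and unit vectors $W_\ell\perp\mathcal T$ with $L_{P_\ell}W_\ell\to0$ and $\operatorname{dist}(W_\ell,\mathcal F_0)\to0$. Along a subsequence, $Z_\ell\to\bar Z$ and $W_\ell\to W$, and $P_\ell\to\bar Z$ by (3.5). Then $W\in\mathcal F_0$ is a unit vector orthogonal to $\mathcal T$ with $L_{\bar Z}W=0$, contrary to Lemma 3.1. □

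LEMMA 3.3. *For $\theta\in(0,1]$ and $Z\in\mathcal Z(\theta)$, let $D_p$ and $D_c$ solve* (2.2) *and* (2.3). *Then*

$$\text{(i)}\ \ R=\mathcal O(\theta),\qquad\text{(ii)}\ \ D_p=\mathcal O(\theta),\qquad\text{(iii)}\ \ dX_c\,dY_c=\mathcal O(\theta).$$

*Proof.* (i) Since $\Phi(P)=0$, (1.2) gives

$$L_PR=\Phi(Z)-\Phi(R). \tag{3.7}$$

Moreover, $\operatorname{dist}(R,\mathcal T)=\|R\|$ and $\operatorname{dist}(R,\mathcal F_0)=\operatorname{dist}(Z,\mathcal F)$. For small $\theta$, (3.6) and (3.1) thus give $\|R\|\le\mathcal O(\theta)+C\|R\|^2$, and (3.5) lets us absorb the last term on the left. For $\theta$ bounded away from zero, it suffices that $\|R\|\le\|Z-Z^*\|=\mathcal O(1)$.

(ii) The pair $D_p+R=(Z+D_p)-P$ lies in $\mathcal F_0$. By (3.7),

$$L_Z(D_p+R)=-\Phi(Z)+L_PR+2\Phi(R)=\Phi(R)=\mathcal O(\theta^2).$$

Hence $D_p+R=\mathcal O(\theta)$ by (3.2), and (ii) follows from (i).

(iii) By (2.3) and (3.1), $L_ZD_c=\mathcal O(\theta)$, so $D_c=\mathcal O(1)$ by (3.2). Using (i), we get

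$$L_PD_c=L_ZD_c-L_RD_c=\mathcal O(\theta).$$

Thus $\operatorname{dist}(D_c,\mathcal T)=\mathcal O(\theta)$, by (3.6) for small $\theta$ and by boundedness otherwise. In other words,

$$D_c=(U,V)+\mathcal O(\theta)\quad\text{with }(U,V)\in\mathcal T,\ \ (U,V)=\mathcal O(1). \tag{3.8}$$

Since $UV=0$ by (3.3), this proves (iii). □

Theorem 3.6 of [7] expresses its conclusion by reference to the local convergence theorem of [6]. We write the quadratic rate out explicitly, in a form that also contains global convergence.

THEOREM 3.4. *Assume* (A1), (A2), *and $\zeta\ge1/\sqrt n$, and run the algorithm with $\epsilon=0$. There is a constant $\eta>0$, independent of the choices made in Steps* 2 *and* 4, *such that at every iteration*

$$\theta^{k+1}\le\frac{\eta\,(\theta^k)^2}{1+\eta\,\theta^k}\le\eta\,(\theta^k)^2. \tag{3.9}$$

*Either the algorithm stops at a solution of* (1.1), *or $\theta^k$, $X^k\bullet Y^k$, and $\operatorname{dist}(Z^k,\mathcal F)$ converge to zero Q-quadratically. Moreover, the distance from $Z^k$ to the solution set is $\mathcal O(\theta^k)$.*

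*Proof.* Lemmas 2.2 and 3.3 give $\delta_p^k=\mathcal O(\theta^k)$ and $\delta_c^k=\mathcal O(1)$. By the second relation in (2.4) and $\gamma^0=0$, the numbers $\gamma-\gamma^k$ are bounded away from zero. Hence $\delta_p^k/(\gamma-\gamma^k)\le\eta\theta^k$ for some constant $\eta$. The first relation in (2.4) now gives $1-\hat\alpha_p^k\le\eta\theta^k\hat\alpha_p^k$, so that

$$\alpha_p^k\ge\hat\alpha_p^k\ge\frac1{1+\eta\theta^k}.$$

This proves (3.9).

If the algorithm stops, then $\theta^{k+1}=0$, and $Z_c^k\in\mathcal Z(0)$ is a solution. Otherwise (3.9) and $\theta^k\le1$ give $\theta^{k+1}\le\frac{\eta}{1+\eta}\theta^k$, so $\theta^k\to0$. The quadratic rate passes to the other two sequences because

$$(1-\gamma)n\mu^0\theta^k\le X^k\bullet Y^k\le(1+\zeta\gamma)n\mu^0\theta^k,\qquad\operatorname{dist}(Z^k,\mathcal F)=\theta^k\operatorname{dist}(Z^0,\mathcal F).$$

For the last assertion, by Lemma 3.3(i) and the boundedness of $Z$, it suffices to show that $P\succeq0$ for small $\theta$, since $P$ is then a solution. The first component of $P$ vanishes on $\ker X^*$. By (3.4) it dominates $X^*/\kappa-\|R\|I$, which is positive definite on $\operatorname{range}X^*$ for small $\theta$. The second component is treated in the same way. □

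*Remark.* The original algorithm of [6] has $\|dX_c^k\|\,\|dY_c^k\|$ in the numerator of $\delta_c^k$. Formula (3.8) explains the change made in [7]: the product $UV$ vanishes, whereas $\|U\|\,\|V\|$ need not. Suppose, however, that all solutions have the same $X$-component. For $(U,V)\in\mathcal T$, the pair $Z^*+t(U,V)$ is a solution for small $t$, so $U=0$. Then (3.8) gives $\|dX_c\|\,\|dY_c\|=\mathcal O(\theta)$. Lemma 2.2 remains valid with the larger $\delta_c^k$. Hence, under this additional assumption or its counterpart for $Y$, Theorem 3.4 also holds for the unmodified algorithm.

## REFERENCES

[1] F. ALIZADEH, J.-P. A. HAEBERLY, AND M. L. OVERTON, *Primal-dual interior-point methods for semidefinite programming: Convergence rates, stability and numerical results*, SIAM J. Optim., 8 (1998), pp. 746–768.

[2] O. GÜLER AND Y. YE, *Convergence behavior of interior-point algorithms*, Math. Programming, 60 (1993), pp. 215–228.

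[3] A. F. IZMAILOV, A. S. KURENNOY, AND M. V. SOLODOV, *Critical solutions of nonlinear equations: Stability issues*, Math. Program., 168 (2018), pp. 475–507.

[4] X. JIANG, *Local linear convergence of the primal-dual hybrid gradient algorithm for semidefinite programming*, preprint, arXiv:2607.08035, 2026.

[5] S. KANG, X. JIANG, AND H. YANG, *Local linear convergence of the alternating direction method of multipliers for semidefinite programming under strict complementarity*, preprint, arXiv:2503.20142, 2025.

[6] M. KOJIMA, M. SHIDA, AND S. SHINDOH, *A predictor-corrector interior-point algorithm for the semidefinite linear complementarity problem using the Alizadeh–Haeberly–Overton search direction*, SIAM J. Optim., 9 (1999), pp. 444–465. (Its contents are cited here as reported in [7].)

[7] Z. LU AND R. D. C. MONTEIRO, *A note on the local convergence of a predictor-corrector interior-point algorithm for the semidefinite linear complementarity problem based on the Alizadeh–Haeberly–Overton search direction*, SIAM J. Optim., 15 (2005), pp. 1147–1154.

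[8] Z. LU AND R. D. C. MONTEIRO, *Limiting behavior of the Alizadeh–Haeberly–Overton weighted paths in semidefinite programming*, Optim. Methods Softw., 22 (2007), pp. 849–870.

[9] M. PREISS AND J. STOER, *Analysis of infeasible-interior-point paths arising with semidefinite linear complementarity problems*, Math. Program., 99 (2004), pp. 499–520.

[10] P. TSENG, *Error bounds and superlinear convergence analysis of some Newton-type methods in optimization*, in Nonlinear Optimization and Related Topics, G. Di Pillo and F. Giannessi, eds., Kluwer, Dordrecht, 2000, pp. 445–462.
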